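# POLYNOMIAL PRIMAL CONE AFFINE SCALING FOR SEMIDEFINITE PROGRAMMING: A SHARP STEP SIZE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dikin's primal affine scaling method can converge to a non-optimal point of a semidefinite program. We ask whether this still happens when the Dikin ellipsoid is replaced by the second order cone that it generates. The answer depends on how much the step is damped. Consider a problem of order $n$ that has an optimal solution, and fix the radius of the ellipsoid in $(0,1)$. With damping factor $1/n$, the method reaches relative accuracy $\epsilon$ in $O(n^2\log(1+R/\epsilon))$ iterations from every positive definite feasible point. Here $R$ is the size of an optimal solution relative to that point. No centering steps, dual solutions or lower bounds are used. For $n\ge4$, every constant factor below $2/(n-1)$ gives a polynomial method, while every constant factor from $2/(n-2)$ up to the full step can lead to a non-optimal point. For an adaptive rule we find the threshold exactly. No choice of radii and damping factors improves the order of the bound as $R\to\infty$ or as $\epsilon\to0$. The upper bound extends to convex objectives over any cone with a logarithmically homogeneous self-concordant barrier, provided that the subproblems have solutions.

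**AMS subject classification:** 90C22, 90C25, 90C51.

**Key words.** Semidefinite Programming, Affine Scaling, Second Order Cones, Iteration Complexity.

## 1 Introduction

The affine scaling method of Dikin [4] repeatedly minimizes the objective over an inscribed ellipsoid centered at the current point. It became widely known through Barnes [1] and Vanderbei et al. [17], in the wake of Karmarkar's algorithm [8]. For linear programming (LP) it converges, with suitable steps, even on degenerate problems [16], although its trajectories can pass close to exponentially many vertices [10]. For semidefinite programming (SDP) the situation is worse. Muramatsu [11] showed that the method can converge to a non-optimal point of a regular problem, with short steps as well as long ones.

Since the variables range over a cone, every positive multiple of the Dikin ellipsoid is inscribed too. One may therefore optimize over the union of these multiples, which is a second order cone. The resulting *cone affine scaling* direction goes back to Padberg [13]. Related LP methods are due to Jan and Fang [7] and to Goldfarb and Xiao [6], whose projective method is polynomial. Our account of this early work follows [2]. See [14] for the use of such cones in potential reduction methods for LP.

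Later work brought in the dual problem. Sturm and Zhang [15] gave a primal–dual cone affine scaling method for LP. Berkelaar, Sturm and Zhang [2] extended it to SDP with an $O(\sqrt n\log(1/\epsilon))$ bound, which improves on the primal–dual ellipsoidal methods in [9]. Chua [3] treated symmetric cones. Renegar and Sondjaja [14] obtained the same bound for a primal method over hyperbolicity cones, using *circumscribed* second order cones. The methods in [2, 3, 14, 15] all start in a neighborhood of the central path and remain there.

In [2], Muramatsu's example and Padberg's direction appear in consecutive paragraphs, and it is shown that the inscribed cone contains the Dikin ellipsoid. This suggests a question that does not seem to have been considered. *Does passing from the ellipsoid to its cone, by itself, repair primal affine scaling for SDP?*

We show that it does if the step is damped enough, and we determine how much damping is needed. Assume that the problem has an optimal solution $X^*$ and a positive definite feasible point $X^0$, and put $R=\mathrm{tr}((X^0)^{-1}X^*)/n$. Let $\alpha\in(0,1)$ be the radius of the ellipsoid and let $\lambda\in(0,1]$ be the damping factor, defined in (4) below.

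- With $\lambda=1/n$, relative accuracy $\epsilon$ is reached once the iteration index is at least $2\alpha^{-2}n(n+1)\log(1+R/\epsilon)$. No centrality of $X^0$ is required.
- Each iteration yields a computable number $\omega\in(0,n)$. The rule $\lambda=\min\{1,\theta/\omega\}$ is polynomial for every fixed $\theta\in(0,2)$. It is not polynomial for $\theta\ge2$ and $n\ge3$, and it can converge to a non-optimal point for $\theta>2$ and $n\ge4$. For constant factors and $n\ge 4$, the threshold lies between $2/(n-1)$ and $2/(n-2)$.
- Whatever radii and damping factors are used, some instances need $2(n-1)(n-2)\log R-O(n^2\log n)$ iterations. For odd $n\ge17$, others need $\Omega(n^2\log(1/\epsilon))$ iterations for small $\epsilon$, although $R<1$.
- The upper bound holds, with $n$ replaced by the barrier parameter and a larger constant, for any cone with a logarithmically homogeneous self-concordant barrier. The objective may be any convex function for which the subproblems have solutions.

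The bound is larger than those of path-following methods, and our lower bounds show that the algorithm itself is responsible for this. Its interest is that so small a change turns a failing method into a polynomial one. This is not achieved by following the central path, and the search direction can even have a negative centering component. To our knowledge, the polynomial affine scaling methods published so far cover at most hyperbolicity cones.

Our analysis uses Karmarkar's potential function, evaluated at $X^{-1}$ and with an unknown feasible matrix in the role of the objective. This device is familiar from the projective method [5, 12], which updates $X^{-1}$ linearly. Affine scaling updates $X$ linearly instead, and the threshold comes from a sharp estimate of the resulting loss.

Section 2 describes the algorithm and Section 3 its search direction. Polynomiality is proved in Section 4, and the negative results in Section 5. Section 6 deals with general cones.

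We write $\mathcal S^n$ for the symmetric matrices of order $n$, with inner product $X\bullet Y=\mathrm{tr}XY$ and norm $\|\cdot\|_F$. The relations $X\succeq0$ and $X\succ0$ mean positive semidefinite and positive definite, and $X\oplus Y$ is a block diagonal matrix. We call a method polynomial if its iteration count is bounded by a polynomial in $n$ and $\log(1+R/\epsilon)$.

## 2 Primal cone affine scaling fundamentals

Let $n\ge2$ and consider

$$(P)\qquad \min\{C\bullet X:\ X\in\mathcal A,\ X\succeq0\},\qquad \mathcal A=\{X\in\mathcal S^n:\ A_j\bullet X=b_j,\ j=1,\dots,m\}.$$

We assume that (P) has an optimal solution $X^*$, of value $v^*$, and that a feasible $X^0\succ0$ is given. To exclude trivial cases, we assume that $0\notin\mathcal A$ and that the objective is not constant on $\mathcal A$. A feasible $Y$ is an *$\epsilon$-solution* if

$$C\bullet Y-v^*\le\epsilon\,(C\bullet X^0-v^*).$$

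### 2.1 The conic hull of the Dikin ellipsoid

Fix $\alpha\in(0,1)$. For $X\succ0$, let $\|H\|_X=\|X^{-1/2}HX^{-1/2}\|_F$ and

$$\mathcal K(X):=\{t(X+H):\ t\ge0,\ \|H\|_X\le\alpha\}=\{Y:\ \mathrm{tr}X^{-1}Y\ge\sqrt{n-\alpha^2}\,\|Y\|_X\}.\tag{1}$$

The two descriptions agree because a ball of radius $\alpha$ at distance $\sqrt n$ subtends a half-angle with sine $\alpha/\sqrt n$. In the notation of [2], this cone is $\mathcal C^n(\alpha/\sqrt n,X^{-1/2})$. Its nonzero elements are positive definite, and it depends only on the ray through $X$.

All our constructions commute with congruence transformations. If $X=GG^{\mathrm T}$, we may therefore apply $Y\mapsto G^{-1}YG^{-\mathrm T}$ and assume that $X=I$. We then say that we work in the *scaled space*.

**Lemma 2.1** *Let $Y\neq0$ lie on the boundary of $\mathcal K(I)$, and let $t=\mathrm{tr}Y/(n-\alpha^2)$. Then*

$$Y=t(I-\alpha U),\qquad\text{where}\quad \|U\|_F=1,\quad \mathrm{tr}\,U=\alpha.\tag{2}$$

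*The boundary is smooth at $Y$ with inward normal $U$, and $U\bullet Y=0$.*

**Proof:** We have $\mathrm{tr}(Y/t)=\|Y/t\|_F^2=n-\alpha^2$. Hence the trace and the squared norm of $I-Y/t$ both equal $\alpha^2$. This gives (2), and (2) gives $U\bullet Y=0$. The gradient of $\mathrm{tr}Y-\sqrt{n-\alpha^2}\|Y\|_F$ at $Y$ is $I-Y/t=\alpha U$. □

### 2.2 The algorithm

Given a feasible $X\succ0$, we solve the cone program

$$Y=\arg\min\{C\bullet Y':\ Y'\in\mathcal A\cap\mathcal K(X)\}.\tag{3}$$

The solution lies on the boundary of the cone (Lemma 3.1). By Lemma 2.1, it belongs to the multiple of the Dikin ellipsoid with center $tX$, where $t=\mathrm{tr}(X^{-1}Y)/(n-\alpha^2)$. We go a fraction $\lambda\in(0,1]$ of the way from this center to $Y$, and rescale to return to $\mathcal A$:

$$X^+=\frac{(1-\lambda)tX+\lambda Y}{(1-\lambda)t+\lambda}.\tag{4}$$

Thus $X^+$ is a convex combination of $X$ and $Y$, and $\lambda=1$ is the full step $X^+=Y$. In the scaled space,

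$$X^+\ \text{is a positive multiple of}\ I-hU,\qquad h:=\lambda\alpha.\tag{5}$$

> **Input:** a feasible $X^0\succ0$ and a radius $\alpha\in(0,1)$.
>
> **for** $i=0,1,2,\dots$ **do**
>
> 1. Solve (3) with $X=X^i$ to obtain $Y^i$, the current approximate solution.
> 2. Choose $\lambda_i\in(0,1]$, for instance $\lambda_i=1/n$.
> 3. Compute $X^{i+1}$ from (4).

*Figure 1: Primal Cone Affine Scaling Algorithm*

## 3 Search directions

We examine one iteration in the scaled space. Let $P$ be the orthogonal projection of $I$ onto the subspace $\mathcal L$ parallel to $\mathcal A$. Let $\hat C$ be the projection of $C$ onto $\mathcal L$, normalized to unit length. Then $-\hat C$ is Dikin's direction and $P$ is the Newton centering direction. Put $q=\|I-P\|_F^2$ and $\kappa=\mathrm{tr}\,\hat C$.

**Lemma 3.1** *Problem (3) has a unique solution $Y$, which is a nonzero boundary point of the cone. With $t,U$ as in (2) and $\tau=1-1/t$, we have*

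$$Y=I+(t-1)P-t\sqrt{\alpha^2-q\tau^2}\;\hat C,\qquad \alpha U=\tau(I-P)+\sqrt{\alpha^2-q\tau^2}\;\hat C,\tag{6}$$

$$q\tau+\kappa\sqrt{\alpha^2-q\tau^2}=\alpha^2.\tag{7}$$

*If $\kappa>\alpha$, then $t<1$.*

**Proof:** If a level set of (3) were unbounded, there would be a nonzero $H\in\mathcal L\cap\mathcal K(I)$ with $C\bullet H\le0$. Since $H\succ0$, the direction $H-\delta\hat C$ would then make (P) unbounded for small $\delta>0$. So a solution exists. It lies on the boundary because the objective is not constant. It is nonzero and unique because $0\notin\mathcal A$ and every segment in the boundary lies on a ray of the cone.

The cone is the union of the balls with center $t'I$ and radius $\alpha t'$. Such a ball meets $\mathcal A$ in the ball with center $I+(t'-1)P$ and squared radius $\alpha^2t'^2-q(t'-1)^2$, provided that this number is nonnegative. The minimum of $\hat C\bullet(Y'-I)$ over the intersection is

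$$\phi(t')=(t'-1)\kappa-\sqrt{\alpha^2t'^2-q(t'-1)^2}.$$

By (2), $Y$ lies in the ball with $t'=t$, and so it minimizes the objective over that intersection. This gives (6), and taking the trace of $\alpha U$ gives (7). Moreover, $t$ minimizes $\phi$. The square root is the geometric mean of two nonnegative affine functions, so $\phi$ is convex. The last claim now follows from $\phi'(1)=\kappa-\alpha$. □

Squaring turns (7) into a quadratic equation. An iteration therefore needs the same matrix factorization as a Dikin step, with one more right-hand side. Notice that $\kappa\ge1$ whenever $\hat C\succeq0$, that is, whenever Dikin's dual estimate is feasible. The centering coefficient $t-1$ in (6) is then negative.

The optimality of $Y$ enters the analysis through the following two facts.

**Lemma 3.2** *If $\bar X\in\mathcal A$ and $C\bullet\bar X<C\bullet Y$, then $U\bullet\bar X\le0$.*

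**Proof:** Otherwise $U\bullet(\bar X-Y)>0$. By Lemma 2.1, the point $Y+\delta(\bar X-Y)$ is then feasible for (3) when $\delta>0$ is small, and it is better than $Y$. □

**Lemma 3.3** *We have $Y\in\mathcal K(X^+)$. Hence $C\bullet Y^{i+1}\le C\bullet Y^i$ for all $i$.*

**Proof:** Let $W=I-hU$, so that $\mathcal K(X^+)=\mathcal K(W)$. We have $Y/t-W=-(\alpha-h)U$ and $W\succeq(1-h)I$. Therefore $\|Y/t-W\|_W\le(\alpha-h)/(1-h)\le\alpha$. □

## 4 Polynomiality of the damped algorithm

Fix a feasible $\bar X\succ0$ and define

$$\Phi(X):=n\log\frac{\mathrm{tr}X^{-1}\bar X}{n}-\log\det(X^{-1}\bar X).$$

This function is nonnegative by the arithmetic–geometric mean inequality. It is unchanged when $X$ is multiplied by a positive number, and when the same congruence is applied to $X$ and $\bar X$. We will show that $\Phi$ decreases as long as $\bar X$ is better than $Y$.

Let $u_1\ge\dots\ge u_n$ be the eigenvalues of $U$. Since $|\mathrm{tr}\,U|<\|U\|_F=1$, we have $-1<u_n<0<u_1<1$. Define

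$$\omega:=2(n-1)|u_1u_n|+2\alpha(u_1+u_n),\qquad \omega_*:=n-1-\alpha^2+\frac{2\alpha^2}{n-1}.\tag{8}$$

We write $\omega_i$ for the value of $\omega$ in iteration $i$. Lemma A.1 in the Appendix shows that $0<\omega<n$ and that $\omega\le\omega_*+\alpha^2/(n-1)$.

**Lemma 4.1** *Suppose that $C\bullet\bar X<C\bullet Y$ and $\lambda\omega\le2$. Then*

$$\Phi(X^+)\le\Phi(X)-\frac{\alpha^2\lambda}{1+\lambda}\Big(1-\frac{\lambda\omega}{2}\Big).$$

**Proof:** We work in the scaled space and, by (5), replace $X^+$ with $I-hU$. Put $s=u_1+u_n$, $p=|u_1u_n|$ and

$$D=(1-hu_1)(1-hu_n)=1-hs-h^2p.$$

Both $D$ and $1-hs$ are positive. On $[u_n,u_1]$, the convex function $1/(1-hu)$ lies below its chord $(1-hs+hu)/D$. Hence

$$(I-hU)^{-1}\preceq\frac{(1-hs)I+hU}{D}.$$

Taking the inner product with $\bar X$ and using Lemma 3.2, we obtain

$$\mathrm{tr}\big((I-hU)^{-1}\bar X\big)\le\frac{1-hs}{D}\,\mathrm{tr}\bar X.\tag{9}$$

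The $n-1$ numbers $s,u_2,\dots,u_{n-1}$ add up to $\alpha$. The arithmetic–geometric mean inequality therefore gives

$$\det(I-hU)=\frac{D}{1-hs}\,(1-hs)\prod_{j=2}^{n-1}(1-hu_j)\le\frac{D}{1-hs}\Big(1-\frac{h\alpha}{n-1}\Big)^{n-1}.\tag{10}$$

Combining (9) and (10) with $\log x\le x-1$, we find

$$\begin{aligned}
\Phi(X^+)-\Phi(X)&\le(n-1)\log\Big[\frac{1-hs}{D}\Big(1-\frac{h\alpha}{n-1}\Big)\Big]\\
&\le\frac{(n-1)h^2p-h\alpha(1-hs)}{D}\;=\;-\frac{\alpha^2\lambda}{D}\Big(1-\frac{\lambda\omega}2\Big).
\end{aligned}$$

Finally, $D\le1-hu_n\le1+\lambda$. □

**Theorem 4.2** *Let (P) satisfy the assumptions of Section 2, let $X^0\succ0$ be any feasible point, and let $R=\mathrm{tr}((X^0)^{-1}X^*)/n$. Fix $\alpha,\epsilon\in(0,1)$ and $\theta\in(0,2)$, and suppose that*

$$\theta/n\le\lambda_i\le\min\{1,\theta/\omega_i\}\qquad\text{for all } i.\tag{11}$$

*Then $Y^i$ is an $\epsilon$-solution whenever*

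$$i\ \ge\ \frac{2n(n+\theta)}{\alpha^2\theta(2-\theta)}\,\log\Big(1+\frac R\epsilon\Big).$$

**Proof:** Take $\bar X=(1-\epsilon)X^*+\epsilon X^0$. The eigenvalues of $(X^0)^{-1}\bar X$ are at least $\epsilon$, and their mean is at most $R+\epsilon$. Hence $\Phi(X^0)\le n\log(1+R/\epsilon)$.

Suppose that $Y^i$ is not an $\epsilon$-solution. By Lemma 3.3, we then have $C\bullet\bar X<C\bullet Y^j$ for all $j\le i$. Lemma 4.1 and (11) give

$$0\le\Phi(X^{i+1})\le n\log\Big(1+\frac R\epsilon\Big)-(i+1)\frac{\alpha^2\theta(2-\theta)}{2(n+\theta)}.$$

So $i$ is smaller than the stated bound. □

The choice $\lambda_i=1/n$ satisfies (11) with $\theta=1$ and needs no eigenvalues. By Lemma A.1, if $n\ge4$ then every constant $\lambda<2/(n-1)$ satisfies (11) with $\theta=\lambda(n-1)$. If $n=2$, the full step satisfies it with $\theta=1+\alpha^2$.

The points $X^i$ approach optimality as well. Since $Y\succeq t(1-\alpha)X$ and $C\bullet Y<C\bullet X$, boundedness of (P) forces $t<1/(1-\alpha)$. The weight of $Y$ in (4) is then at least $(1-\alpha)\theta/n$. Hence $X^i$ is a $2\epsilon$-solution after a further $\lceil n\log(1/\epsilon)/((1-\alpha)\theta)\rceil$ iterations.

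The iterates need not stay near the central path. Consider the LP $\min\{x_3: x_1+x_2=1,\ x\ge0\}$, written with diagonal matrices. Here $\kappa=1$ and $I-P=q\,\mathrm{diag}(x_1,x_2,0)$, where $q=1/(x_1^2+x_2^2)\in[1,2]$. By Lemma 3.1, $\tau$ is negative, and by (7) it is bounded away from zero. A step multiplies $x_1/x_2$ by $(1+\lambda|\tau|qx_1)/(1+\lambda|\tau|qx_2)$. If initially $x_1>x_2$, then under (11) the iterates converge to the *vertex* $(1,0,0)$. The central path ends at $(\frac12,\frac12,0)$.

## 5 Sharpness of the analysis

### 5.1 A test problem

Let $k\ge2$, $l\in\{0,k\}$, $n=1+k+l$ and $\gamma>0$. Let $\mathcal A$ consist of the matrices

$$X=\begin{bmatrix}d+\|w\|^2&w^{\mathrm T}\\ w&I_k\end{bmatrix}\oplus zI_l,\qquad d,z\in\mathbb R,\quad w\in\mathbb R^k,\tag{12}$$

and let $C=\gamma\oplus0_k\oplus I_l$. The last block is absent if $l=0$. The objective is $\gamma(d+\|w\|^2)+lz$, and $X\succ0$ means that $d>0$ and $z>0$. The unique optimal solution is $X^*=0\oplus I_k\oplus0_l$. The problem and its dual are both strictly feasible, and $C$ is an optimal dual slack that is strictly complementary to $X^*$.

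**Lemma 5.1** *In each iteration there are $\mu\ge0$ and $\sigma\in\mathbb R$ such that $\xi=\mu\gamma d$, $\eta=\mu\gamma\sqrt d\,\|w\|$ and $\zeta=\mu z$ satisfy*

$$\xi+k\sigma+l\zeta=\alpha,\qquad \xi^2+2\eta^2+k\sigma^2+l\zeta^2=1.\tag{13}$$

*With $g=h/(1-h\sigma)\in(0,2)$, the step is*

$$\frac{d^+}{d}=1+g(\sigma-\xi)-g^2\eta^2,\qquad w^+=(1-g\xi)w,\qquad \frac{z^+}{z}=1+g(\sigma-\zeta).\tag{14}$$

*In particular, $\|w^+-w\|=g\eta\sqrt d\le\sqrt{2d}$.*

**Proof:** Write $X=GG^{\mathrm T}$ with

$$G=\begin{bmatrix}\sqrt d&w^{\mathrm T}\\0&I_k\end{bmatrix}\oplus\sqrt z\,I_l.$$

The scaling maps $\mathcal A$ onto itself. A scaled point with parameters $(d',w',z')$ corresponds to the original point with parameters $(dd',\,w+\sqrt d\,w',\,zz')$. We have $I-P=0\oplus I_k\oplus0_l$, and projecting $G^{\mathrm T}CG$ onto $\mathcal L$ removes its middle diagonal block. By (6),

$$U=\begin{bmatrix}\mu\gamma d&\mu\gamma\sqrt d\,w^{\mathrm T}\\ \mu\gamma\sqrt d\,w&\sigma I_k\end{bmatrix}\oplus\mu zI_l$$

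for some $\mu\ge0$ and $\sigma$. Now (13) is (2). It implies that $\sigma<1/k$, so $0<g<2$. The multiple of $I-hU$ that lies in $\mathcal A$ is $I-g(U-\sigma I)$, and transforming it back gives (14). □

Taking $\lambda=1$, the lemma also describes the passage from $X$ to $Y$.

The term $-g^2\eta^2$ in (14) pushes the iterate towards the curved boundary $d=0$. This is the kind of collapse found by Muramatsu [11]. Dikin's direction has $\sigma=0$, so nothing opposes it. The cone contributes the first order term $g\sigma$.

### 5.2 The step size threshold

Let $l=0$ and $\gamma=1$, so that $k=n-1$. Since $\mathrm{tr}X^{-1}X^*=k+\|w\|^2/d$, any prescribed value $R\ge1$ is realized by a starting point with

$$\|w\|=1,\qquad d=\frac1{nR-k}\le\frac1R.\tag{15}$$

Its objective value is at most $2$, so every $\frac18$-solution has $\|w\|\le\frac12$.

**Theorem 5.2** *Fix $\alpha\in(0,1)$, and apply the algorithm to (12) with $l=0$ and $\gamma=1$. Use either the rule $\lambda_i=\min\{1,\theta/\omega_i\}$ or the constant factor $\lambda_i=\min\{1,\theta/\omega_*\}$.*

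1. *If $n\ge4$ and $\theta>2$, then $X^i$ and $Y^i$ converge to a non-optimal point from every starting point for which $w\neq0$ and $\sqrt d/\|w\|$ is sufficiently small.*
2. *If $n\ge3$ and $\theta\ge2$, then there is a $c=c(n,\alpha,\theta)>0$ such that, for all large $R$, at least $c\sqrt R$ iterations are needed to find a $\frac18$-solution from (15).*

**Proof:** Let $r=\sqrt d/\|w\|\le\frac14$. The constants below depend only on $n$, $\alpha$ and $\theta$. Since $\xi=r\eta\le r$, relation (13) gives

$$\sigma=\frac\alpha k+O(r),\qquad 2\eta^2=1-\frac{\alpha^2}k+O(r),\qquad \sigma^2+\eta^2=\frac{\omega_*}{2k}+O(r).$$

The extreme eigenvalues of $U$ are those of $\begin{bmatrix}\xi&\eta\\ \eta&\sigma\end{bmatrix}$, because the others equal $\sigma$. Hence

$$\omega=2k(\eta^2-\xi\sigma)+2\alpha(\xi+\sigma)=\omega_*+O(r).$$

Under both rules we thus have $\lambda=\lambda_*+O(r)$, where $\lambda_*=\min\{1,\theta/\omega_*\}$. Using the identity

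$$g\sigma-g^2\eta^2=\frac{h\,(\sigma-h(\sigma^2+\eta^2))}{(1-h\sigma)^2},$$

we obtain from (14) that

$$\frac{d^+}d=\psi+O(r),\qquad \psi:=1+\frac{\lambda_*\alpha^2}{k(1-\lambda_*\alpha^2/k)^2}\Big(1-\frac{\lambda_*\omega_*}{2}\Big).$$

The vector $w$ is multiplied by a factor in $[1-2r,1]$. So there is a constant $B\ge4$ with

$$(r^+)^2\le(\psi+Br)\,r^2.\tag{16}$$

Finally, $\lambda_*\omega_*=\min\{\omega_*,\theta\}$ and $\omega_*-2=(k-2)(1-\alpha^2/k)$. Hence $\psi<1$ in case 1 and $\psi\le1$ in case 2.

In case 1, let the initial value $r_0\le\frac14$ satisfy $\psi+Br_0<1$. By (16), the $r_i$ decrease geometrically, so $\prod_i(1-2r_i)>0$. Hence $w$ has a nonzero limit and $d\to0$. The points $Y^i$ have the same limit as the $X^i$, by (14).

In case 2, let $R>256$, so that $r_0\le R^{-1/2}<\frac1{16}$. From (16) we get $r^+\le r+Br^2$. By induction, $r_i\le2r_0$ for all $i\le1/(4Br_0)$. For these $i$, the point $Y^i$ has

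$$\|w\|\ge1-4r_0(i+1)\ge1-\frac1B-4r_0>\frac12,$$

and so it is not a $\frac18$-solution. □

Since $\omega_*>n-2$, case 1 covers every constant $\lambda\in[2/(n-2),1]$. Together with Theorem 4.2, case 2 shows that the full step method is polynomial on all problems of order $n$ if and only if $n=2$.

### 5.3 Lower bounds for arbitrary steps

We now allow any $\alpha_i\in(0,1)$ and $\lambda_i\in(0,1]$, even if they are chosen with full knowledge of the problem. Let $M=2k(k-1)$.

**Lemma 5.3** *From a point (12) with parameter $d$, it takes at least $M\log(1/(128M^2d))$ steps to move $w$ over a distance of $\frac14$ or more.*

**Proof:** We claim that $d^+\le(1+1/M)d$. If $\sigma\le\xi$, this is clear from (14). Otherwise, all terms in the first equation of (13) are nonnegative, and $\xi$, $\sigma$ and (if $l=k$) $\zeta$ are less than $1/k$. Then $\xi^2+k\sigma^2+l\zeta^2\le1/k$, so $2\eta^2\ge1-1/k$. It follows that

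$$g\sigma-g^2\eta^2\le\frac{\sigma^2}{4\eta^2}\le\frac1M,$$

which proves the claim. By Lemma 5.1, $j$ steps move $w$ by at most

$$\sqrt{2d}\sum_{i<j}e^{i/(2M)}\le2M\sqrt{2d}\;e^{j/(2M)}.$$

Requiring this to be at least $\frac14$ gives the result. □

**Theorem 5.4** *The following hold for every choice of $\alpha_i\in(0,1)$ and $\lambda_i\in(0,1]$.*

1. *For $n\ge3$ and $R\ge1$, there is an instance with this value of $R$ on which finding a $\frac18$-solution takes at least $2(n-1)(n-2)\log R-O(n^2\log n)$ iterations.*
2. *For odd $n\ge17$ and $0<\epsilon\le1/(2304n)$, there is an instance with $R<1$ on which finding an $\epsilon$-solution takes at least $\frac1{16}(n-1)(n-3)\log(1/\epsilon)-O(n^2\log n)$ iterations.*

**Proof:** Part 1 is Lemma 5.3 applied to the starting point (15), with the passage to the last $Y^i$ counted as a step.

For part 2, take $l=k\ge8$ and $\gamma=4n\epsilon\le1/576$, and start from $d=z=\|w\|=1$. Then $R=(k+1)/n<1$. The initial objective value is at most $n$, so an $\epsilon$-solution has $\|w\|\le\frac12$. We show that reducing $z$ drives $d$ towards zero before $w$ has had time to move.

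Consider a step from a point with $z\ge\sqrt\gamma$, $d\le1$ and $\|w\|\le1$. Then $\xi\le\sqrt\gamma\,\zeta$ and $\eta\le\sqrt\gamma\,\zeta$. We claim that $\sigma\le-\zeta/2$. If not, the first equation of (13) gives $\zeta<2/k$ and $|\sigma|<1/k$. The second then gives $1<4/k^2+5/k$, which is false for $k\ge8$.

Put $\delta=g(\zeta-\sigma)=1-z^+/z$. Since $\sigma\le0$, we have $g<1$. Also $(\zeta-\sigma)^2\le2/k$ by (13), so $0\le\delta\le\frac12$. The claim gives $\delta\le-3g\sigma$, and therefore

$$\frac{d^+}d\le1-\frac\delta3\le(1-\delta)^{1/4}=\Big(\frac{z^+}z\Big)^{1/4}.$$

The middle inequality holds at $\delta=0$ and $\delta=\frac12$, and in between by concavity. Furthermore, $\|w^+\|\le\|w\|$ and

$$\|w^+-w\|=g\eta\sqrt d\le\sqrt\gamma\,\delta\sqrt d\le6\sqrt\gamma\,\big(\sqrt d-\sqrt{d^+}\big).$$

By induction, these estimates apply until $z$ first drops below $\sqrt\gamma$. Until then, $w$ moves by at most $6\sqrt\gamma\le\frac14$ in total, so no $\epsilon$-solution is found. At that moment, $\|w\|\ge\frac34$ and $d\le z^{1/4}\le\gamma^{1/8}$. Lemma 5.3 with $M=(n-1)(n-3)/2$ completes the proof. □

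For $\lambda=1/n$, the coefficient of $\log R$ in Theorem 4.2 is $2n(n+1)/\alpha^2$. By part 1, even the leading constant is best possible as $n\to\infty$ and $\alpha\to1$.

## 6 General cones and convex objectives

Let $K$ be a closed pointed convex cone with nonempty interior in a finite dimensional space. Let $F$ be a logarithmically homogeneous self-concordant barrier for $K$ with parameter $\nu\ge1$. Write $\langle u,v\rangle_x=F''(x)[u,v]$, with norm $\|\cdot\|_x$. We use the following standard facts for $x\in\mathrm{int}\,K$; see [12, Chapter 2].

- **(F1)** $F(tx)=F(x)-\nu\log t$ for $t>0$. Also $\langle x,v\rangle_x=-F'(x)v$ for all $v$, and $\|x\|_x^2=\nu$.
- **(F2)** If $\|v\|_x=\rho<1$, then $x+v\in\mathrm{int}\,K$ and $(1-\rho)^2F''(x)\preceq F''(x+v)\preceq(1-\rho)^{-2}F''(x)$.
- **(F3)** If $v\in K$, then $\|v\|_x\le-F'(x)v$.

Let $f$ be a convex function on a convex set $Q$ with $0\notin Q$. Suppose that $f$ attains its minimum over $Q\cap K$ at $x^*$. Define

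$$\mathcal K(x)=\{t(x+v):\ t\ge0,\ \|v\|_x\le\alpha\}.$$

In each iteration we take a minimizer $y$ of $f$ over $Q\cap\mathcal K(x)$. If $y$ is interior to $\mathcal K(x)$, it is optimal by convexity and we stop. Otherwise we take the step (4) with $t=\langle x,y\rangle_x/(\nu-\alpha^2)$. When $Q$ is affine and $f$ is linear and nonconstant on $Q$, the minimizer exists and is given by Lemma 3.1, read in the local inner product.

**Theorem 6.1** *Let $x^0\in Q\cap\mathrm{int}\,K$, $R=-F'(x^0)x^*/\nu$, $\alpha,\epsilon\in(0,1)$ and $\lambda_i=1/(2\nu+1)$. Suppose that each subproblem has a minimizer. Unless the method has stopped at an optimal point, $f(y^i)-f(x^*)\le\epsilon\,(f(x^0)-f(x^*))$ whenever*

$$i\ \ge\ \frac{2\nu(2\nu+1)}{\alpha^2}\log\Big(1+\frac R\epsilon\Big).$$

**Proof:** Let $\bar x=(1-\epsilon)x^*+\epsilon x^0$. By convexity, it suffices to show that $f(y^i)\le f(\bar x)$. Define

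$$\Phi(x)=\nu\log\frac{-F'(x)\bar x}{\nu}+F(\bar x)-F(x).$$

By (F1), $\Phi$ is constant along rays. If we scale $x$ so that $-F'(x)\bar x=\nu$, then $F'(x)(\bar x-x)=0$, and convexity of $F$ shows that $\Phi\ge0$. By (F3), $F$ is nonincreasing in the directions of $K$. Hence $F(\bar x)\le F(\epsilon x^0)$, which gives $\Phi(x^0)\le\nu\log(1+R/\epsilon)$.

The proof of Lemma 2.1 applies in the local inner product. It gives $y=t(x-\alpha u)$ with $\|u\|_x=1$ and $\langle x,u\rangle_x=\alpha$, where $u$ is the inward normal at $y$. The next point is a multiple of $x-hu$. By (F2), we have $\|u\|_{x-hu}\le1/(1-h)$. The proof of Lemma 3.3 then shows that $f(y^i)$ is nonincreasing.

Suppose that $f(\bar x)<f(y)$. Since $f$ is convex, the proof of Lemma 3.2 gives $\langle u,\bar x\rangle_x\le0$. Using (F2) and then (F3), we obtain

$$\begin{aligned}
-F'(x-hu)\bar x&=-F'(x)\bar x+\int_0^hF''(x-\rho u)[u,\bar x]\,d\rho\\
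&\le-F'(x)\bar x+\|\bar x\|_x\int_0^h\big((1-\rho)^{-2}-1\big)\,d\rho\\
&\le-F'(x)\bar x\,\Big(1+\frac{h^2}{1-h}\Big).
\end{aligned}$$

Convexity of $F$ gives $F(x-hu)\ge F(x)+h\alpha$. With $h=\alpha/(2\nu+1)$, it follows that

$$\Phi(x^+)-\Phi(x)\le\frac{\nu h^2}{1-h}-h\alpha\le-\frac{\alpha^2}{2(2\nu+1)}.$$

We conclude as in Theorem 4.2. □

## 7 Concluding remarks

The primal–dual method of [2] takes full steps to the optimizer of its cone program. Theorem 5.2 shows that the primal method cannot do the same. Near a smooth curved part of the boundary, the cone moves the iterate inwards by a relative amount of about $\lambda\alpha^2/(n-1)$, while curvature costs about $\lambda^2\alpha^2/2$. Lemmas 4.1 and A.1 show that this balance is essentially the worst case over all semidefinite programs.

The algorithm does not produce a dual certificate. To use Theorem 4.2 as a stopping rule, one needs an upper bound on $R$. Any dual feasible slack $Z\succ0$ provides one. Indeed, $Z\bullet X^*\le Z\bullet X^0$ and $Z\succeq\lambda_{\min}(X^0Z)(X^0)^{-1}$, so $R\le X^0\bullet Z/(n\lambda_{\min}(X^0Z))$.

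Three questions remain open. For constant damping factors and $n\ge4$, we have located the threshold only between $2/(\omega_*+\alpha^2/(n-1))$ and $2/\omega_*$, an interval of length $O(n^{-3})$. For $n=3$ the full step method is not polynomial, but we do not know whether it always converges to the optimal value. Finally, our counterexamples rely on curvature, so they do not decide whether full steps are polynomial for LP.

## A Technical Lemma

**Lemma A.1** *Let $U\in\mathcal S^n$ satisfy $\|U\|_F=1$ and $\mathrm{tr}\,U=\alpha\in(0,1)$, and let $\omega$ and $\omega_*$ be as in (8). Then*

$$0<\omega\le\omega_*+\frac{\alpha^2}{n-1}.$$

*Moreover, $\omega=1+\alpha^2$ if $n=2$, and $\omega\le n-1$ if $n\ge4$. In all cases $\omega<n$.*

**Proof:** Let $k=n-1$. Multiplying $\alpha\le ku_1+u_n$ by $|u_n|$ gives $k|u_1u_n|+\alpha u_n\ge u_n^2$. Hence $\omega\ge2u_n^2+2\alpha u_1>0$.

The $k$ numbers $s=u_1+u_n,\ u_2,\dots,u_{n-1}$ have mean $\alpha/k$. If we write $s=\alpha/k+\delta$, then the sum of their squares is at least $\alpha^2/k+\delta^2$. Therefore

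$$2|u_1u_n|=1-s^2-\sum_{j=2}^{n-1}u_j^2\le1-\frac{\alpha^2}k-\delta^2.$$

It follows that

$$\omega\le\omega_*+2\alpha\delta-k\delta^2\le\omega_*+\frac{\alpha^2}k=k-\alpha^2\Big(1-\frac3k\Big).$$

The last expression is at most $k$ for $k\ge3$, and less than $3$ for $k=2$. For $n=2$ we have $s=\alpha$ and $2|u_1u_2|=1-\alpha^2$, so $\omega=1+\alpha^2<2$. □
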